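\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ep}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\re}{{\mathbb R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cH}{{\mathcal H}_\alpha}
\newcommand{\cM}{{\mathcal M}_\alpha}

\begin{document}

\title{An Entropy Power Inequality with stable extremizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \noindent
Fix $0<\alpha<2$. We consider rotationally invariant densities on $\re^d$ of finite entropy $H$ which are log-convex in $|x|^2$, and whose tails are at least as heavy as $\alpha$-stable tails in the sense of the star order. For such densities we prove that $e^{\alpha H/d}$ is superadditive on convolution, with equality only for stable laws. Within this class, a stable law uniquely maximises entropy in its domain of normal attraction, and the entropy of normalized sums increases to this maximum along powers of two. For a second class, suggested by Johnson's MMSE score, entropy increases at every step of the stable Central Limit Theorem. Both classes contain all scale mixtures of the stable law with finite entropy, including the Linnik law and, for $\alpha \geq 1$, the Student law with $\alpha$ degrees of freedom.
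\end{abstract}

\section{Introduction and notation}

\subsection{Entropy and the Gaussian limit}

For random vectors in $\re^d$ with densities, we write $H(X)$ for the entropy and $D(X\|Y)$ for the relative entropy, using natural logarithms. A density $f$ has finite entropy if $\int f|\log f|<\infty$. We write $X\sim Y$ for equality in law, and define the entropy power of exponent $\alpha$ by
\[ N_\alpha(X)=\exp\left(\frac{\alpha H(X)}{d}\right), \qquad \mbox{so that } N_\alpha(cX)=|c|^\alpha N_\alpha(X). \]
The following result is due to Shannon \cite{shannon} and Stam \cite{stam}; see also Lieb \cite{lieb}.

\begin{theorem}[Entropy Power Inequality] \label{thm:classical}
If $X$ and $Y$ are independent, and the three entropies exist, then $N_2(X+Y)\geq N_2(X)+N_2(Y)$. Equality holds for Gaussians with proportional covariances.
\end{theorem}

The Entropy Power Inequality (EPI) shows that the entropy of normalized sums of independent identically distributed (IID) summands increases along powers of two. Artstein, Ball, Barthe and Naor \cite{abbn} proved that it increases at every step (see also \cite{madiman}). For real summands of finite variance and entropy, Barron \cite{barron} identified the limit as the Gaussian entropy, which is the largest possible for that variance. Together these facts present the Central Limit Theorem as a `second law'.

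\subsection{Entropy and stable limits}

Johnson \cite{johnson} asked how much of this theory survives when the limit is symmetric $\alpha$-stable with $\alpha<2$. He introduced a score function based on minimum mean-squared error (MMSE) estimation, and obtained a de Bruijn identity. He also found an obstruction \cite[Lemma 6.1]{johnson}: a stable law does not maximise entropy in its domain of normal attraction, so entropy cannot always increase there. He left open the problem of describing directly a class in which the stable law is the maximiser \cite[Sections 6 and 7]{johnson}.

Other work has concentrated on convergence and its speed. Bobkov, Chistyakov and G\"otze \cite{bcg} proved convergence in relative entropy to non-extremal stable laws. For $1<\alpha<2$, Toscani \cite{toscani1,toscani2} showed that a fractional Fisher information decreases along normalized sums, and deduced a rate for the relative entropy. Under further hypotheses, Chen, Chen, Wang and Xu \cite{ccwx} improved this rate and treated all dimensions. These papers do not give monotonicity of the entropy itself, and we know of no earlier EPI whose extremizers are the non-Gaussian stable laws.

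Scaling dictates the form of such an inequality:
\begin{equation} \label{eq:goal}
N_\alpha(X+Y)\geq N_\alpha(X)+N_\alpha(Y).
\end{equation}
This is stronger than Theorem \ref{thm:classical}, and it fails for Gaussians, so some hypothesis is needed. We show that, for densities which are log-convex in $|x|^2$, it is enough for $X$ and $Y$ to be more heavy-tailed than the stable law in a classical sense.

\subsection{Related methods}

We pass from a stochastic order to an entropy inequality by means of the Gibbs inequality, as Yu \cite{yu} did for log-concave densities. Eskenazis, Nayar and Tkocz \cite{ent} and Eskenazis and Gavalakis \cite{eg} used this method for Gaussian mixtures, exploiting the concavity of $-\log f(\sqrt{\cdot})$ to prove Schur concavity and concavity of entropy in the squared weights. Lemma \ref{lem:transfer} below is their idea. For scale mixtures of a stable law, our inequalities follow from their argument together with Lemma \ref{lem:concave}.

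The main new steps are Propositions \ref{prop:linear} and \ref{prop:concave}, which need no such mixture representation. Star-shaped transformations have also been used to obtain stochastic dominance for sums of nonnegative variables with infinite mean; see \cite{alo}.

\section{Summary of results in the stable case} \label{sec:summary}

Throughout, $0<\alpha<2$ and $d\geq1$ are fixed. We begin with the laws that we consider.

\begin{definition} \label{def:stable}
Write $Z_s$ for a random vector in $\re^d$ with characteristic function $\exp(-s|\theta|^\alpha)$ and density $g_s$, and put $Z=Z_1$. Given IID copies $X_i$ of a random vector $X$, write
\[ T_n=n^{-1/\alpha}(X_1+\ldots+X_n). \]
We say that $X$ is in the domain of normal attraction of $Z_s$ if $T_n$ converges weakly to $Z_s$.
\end{definition}

Recall (see \cite{st}) that $Z_s\sim\sqrt{A_s}\,G$, where $G$ is standard Gaussian and $(A_s)_{s\geq0}$ is an independent $\alpha/2$-stable subordinator.

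\begin{definition} \label{def:S}
We write $X\in\cS$ if $X$ has finite entropy and a density $F(|x|^2)$, where $F$ is positive and log-convex on $(0,\infty)$.
\end{definition}

Such densities are often called strongly super-Gaussian \cite{palmer}. Integrability forces $F$ to decrease strictly to zero. Mixtures of log-convex functions are log-convex, so $\cS$ contains every Gaussian scale mixture of finite entropy, and in particular $Z_s$.

\begin{definition} \label{def:H}
We write $X\in\cH$ if $X\in\cS$ and
\begin{equation} \label{eq:H}
X\sim \varrho(\omega,|Z|)\,Z .
\end{equation}
Here $\omega$ is a random element independent of $Z$, and $\varrho$ is a measurable function with values in $(0,\infty)$ which is nondecreasing in its second argument.
\end{definition}

Thus $X$ is a stable vector multiplied by a random scale which tends to be larger when $|Z|$ is larger. If $\omega$ is absent, (\ref{eq:H}) says that the ratio of the quantiles of $|X|$ to those of $|Z|$ is nondecreasing. This is the star order \cite{shaked}. Our results are as follows.

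\begin{enumerate}
\item {\bf [Entropy Power Inequality, Section \ref{sec:epi}]} Inequality (\ref{eq:goal}) holds on $\cH$, for any number of summands, with equality only for stable laws (Theorem \ref{thm:epi}). For IID summands in $\cS$ on the other side of $Z$ in the star order, it is reversed (Proposition \ref{prop:reverse}).

\item {\bf [Monotonicity of entropy, Section \ref{sec:mono}]} We define a second class $\cM\subset\cS$, which also contains the scale mixtures of $Z$ with finite entropy. On $\cM$ the inequality of \cite{abbn} holds with exponent $\alpha$, and $H(T_{n+1})\geq H(T_n)$ for every $n$ (Theorem \ref{thm:mono}).

\item {\bf [Maximum entropy, Section \ref{sec:maxent}]} The law of $Z_s$ uniquely maximises entropy among members of $\cH\cup\cM$ in its domain of normal attraction. For these members $H(T_{2^k})$ increases to $H(Z_s)$ (Theorem \ref{thm:maxent}). On the line, we also confirm for laws of mean zero Johnson's suggestion that $g_s$ maximises entropy when $f/g_s$ is log-concave (Proposition \ref{prop:logconcave}).
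\end{enumerate}

Section \ref{sec:order} contains the tools common to these proofs. On $\cH$ we prove $H(T_m)\leq H(T_n)$ only when $m$ divides $n$. This and other remaining questions are listed in Section \ref{sec:open}.

\begin{example} \label{ex:H} The following laws belong to $\cH$.
\begin{enumerate}
\item Scale mixtures $V^{1/\alpha}Z$ of finite entropy, where $V>0$ is independent of $Z$. Taking $V$ exponential gives the Linnik law.

\item The Student law in $\re^d$ with $\nu$ degrees of freedom, if $\max(1,\nu)\leq\alpha$. In fact it is a scale mixture of $Z$. Up to scale it is the law of $G/\sqrt{\Gamma_{\nu/2}}$, where $\Gamma_{\nu/2}$ is an independent gamma variable. With $\beta=\alpha/2$ we have $\ep A_1^z=c^z\,\Gamma(1-z/\beta)/\Gamma(1-z)$. So it suffices that
\[ \frac{\Gamma(\nu/2-z)\,\Gamma(1-z)}{\Gamma(\nu/2)\,\Gamma(1-z/\beta)} \]
is a characteristic function on the imaginary axis. By Malmst\'en's formula, its logarithm is a linear term plus $\int_0^\infty(e^{zx}-1-zx)\,\ell(x)\,dx/x$, where
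\[ \ell(x)=\frac{e^{-\nu x/2}+e^{-x}}{1-e^{-x}}-\frac{e^{-\beta x}}{1-e^{-\beta x}}
\geq\frac{e^{-x}-e^{-\alpha x}}{(1-e^{-x})(1-e^{-\beta x})}\geq0 . \]
The L\'evy--Khintchine formula gives the claim.

\item Let $d=1$, and let $q$ be a bounded nonincreasing function on $(0,\infty)$ with $q(\infty)=1$ and $q(\sqrt{\cdot})$ log-convex. Put $Q(x)=\int_0^xq(|y|)dy$ and $X=Q^{-1}(Z)$. Then $Q^{-1}(z)/z$ increases to $1$ as $z \to \infty$, so (\ref{eq:H}) holds and $X$ is in the domain of normal attraction of $Z$. The function $Q(\sqrt t)^2$ is concave, since its derivative $q(\sqrt t)Q(\sqrt t)/\sqrt t$ is nonincreasing. Hence the density $g_1(Q(x))q(|x|)$ is log-convex in $x^2$. The choice $q(x)=\max(1,2e^{-x^2})$ gives a density with corners away from the origin, which is not a Gaussian mixture.
\end{enumerate}
\end{example}

\section{Truncated second moments} \label{sec:order}

Since the variances may be infinite, we work with all their truncations at once.

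\begin{definition} \label{def:order}
For $r>0$, put $k_r(x)=\min(|x|^2,r)$. For random vectors with densities, write $X\preceq Y$ if $\ep k_r(X)\leq\ep k_r(Y)$ for every $r$. Given weights $\lambda_i>0$ summing to one, $X_I$ denotes the mixture which has the law of $X_i$ with probability $\lambda_i$.
\end{definition}

The order $\preceq$ is preserved by scaling and by weak limits.

\begin{lemma} \label{lem:transfer} \mbox{}
\begin{enumerate}
\item Suppose that $X\preceq Y$, and that $\psi$ is concave and nondecreasing on $(0,\infty)$ with $\ep\psi(|Y|^2)_+<\infty$. Then $\ep\psi(|X|^2)\leq\ep\psi(|Y|^2)$.
\item If $W\in\cS$, the $X_i$ have finite entropy, and $X_I\preceq W$, then
\begin{equation} \label{eq:transfer}
H(W)\geq\sum_i\lambda_i\bigl(H(X_i)+D(X_i\|W)\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
If $\psi$ is Lipschitz and eventually constant, then $\psi(t)=\psi(0)+\int\min(t,r)\,(-\psi'')(dr)$, and the first claim follows by integration. In general, replace $\psi$ on $[0,\epsilon]$ by a tangent at $\epsilon$, and on $[L,\infty)$ by $\psi(L)$. Let $L\uparrow\infty$ and then $\epsilon\downarrow0$, using monotone convergence each time.

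For the second claim, write the density of $W$ as $\exp(-\psi(|x|^2))$. Then $\psi$ is concave and increasing, $\ep\psi(|W|^2)=H(W)$, and $\ep\psi(|X_i|^2)=H(X_i)+D(X_i\|W)$.
\end{proof}

To understand convolution, we add four dimensions. Call a finite positive measure on $\re^d$ \emph{liftable} if it is the projection of a rotationally invariant positive measure on $\re^{d+4}$. Projection commutes with convolution, so convolutions of liftable measures are liftable.

The uniform measure on the sphere of radius $\sqrt r$ in $\re^{d+4}$ projects to a multiple of $(r-|x|^2)_+\,dx$. Also, any convex $F$ on $(0,\infty)$ which tends to zero satisfies $F(t)=\int(r-t)_+F''(dr)$. Hence a finite measure with a density is liftable if and only if that density is a convex nonincreasing function of $|x|^2$. In particular, members of $\cS$ and scale mixtures of $Z$ have liftable laws.

\begin{lemma} \label{lem:lift}
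Let $Y$ have a liftable law. Then $\ep k_r(x+Y)=\psi(|x|^2)$, where $\psi$ is bounded, continuous, concave and nondecreasing, and $\psi(t)-t$ is nonincreasing. If $X\preceq X'$, and $Y$ is independent of both, then $X+Y\preceq X'+Y$.
\end{lemma}

\begin{proof}
The continuous function $r-\ep k_r(x+Y)=\ep(r-|x+Y|^2)_+$ is the density of a convolution of two liftable measures. It is therefore a convex nonincreasing function of $|x|^2$.

Next, $k_r(x)-|x|^2=\min(0,r-|x|^2)$ is concave in $x$. So is $k_r(x+y)-|x|^2$ for each $y$, and hence so is $\psi(|x|^2)-|x|^2$. An even concave function is nonincreasing along rays, so $\psi(t)-t$ is nonincreasing. The final claim follows from the first part of Lemma \ref{lem:transfer}.
\end{proof}

\begin{lemma} \label{lem:concave}
If $\psi$ is bounded, continuous and concave on $[0,\infty)$, then $\Psi(s)=\ep\psi(|Z_s|^2)$ is concave in $s$.
\end{lemma}

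\begin{proof}
The function $\chi(v)=\ep\psi(v|G|^2)$ is concave, and $\Psi(s)=\ep\chi(A_s)$ is continuous. Take independent $A\sim A_s$ and $B,B'\sim A_h$. Then $\Psi(s+2h)-2\Psi(s+h)+\Psi(s)$ equals
\[ \ep\bigl[\chi(A+B+B')-\chi(A+B)-\chi(A+B')+\chi(A)\bigr], \]
which is at most zero because $B,B'\geq0$.
\end{proof}

To apply (\ref{eq:transfer}) to a sum, we need the sum to be in $\cS$. The next result is analogous to the theorem of Davenport and P\'olya \cite{dp} on binomial convolutions of log-convex sequences.

\begin{proposition} \label{prop:closed}
If $X_1,X_2\in\cS$ are independent, then $X_1+X_2\in\cS$.
\end{proposition}

\begin{proof}
A radially decreasing density is at most $C|x|^{-d}$, so finite entropy gives $\ep\log(1+|X_i|)<\infty$. The sum then has a finite logarithmic moment, so its density $f$ satisfies $\int f(-\log f)_+<\infty$. Jensen's inequality gives $\int f(\log f)_+<\infty$. Thus the sum has finite entropy.

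Write the three densities as $F_1(|x|^2)$, $F_2(|x|^2)$ and $F(|x|^2)$. By log-convexity, $F_1(t)=\sup_j c_je^{-a_jt}$ for countably many $a_j,c_j>0$. The log-convex functions
\[ \Bigl(\frac1n\sum_{j\leq n}(c_je^{-a_jt})^n\Bigr)^{1/n} \]
are bounded by $F_1$ and converge to it pointwise. The same applies to $F_2$. By dominated convergence, we may therefore assume that $F_1$ and $F_2$ are smooth on $[0,\infty)$, and decay exponentially together with their derivatives. Their normalization plays no role.

The function $F_i(|x|^2)$ is the marginal of $-\pi^{-1}F_i'(|\cdot|^2)$ on $\re^{d+2}$, and of $\pi^{-2}F_i''(|\cdot|^2)$ on $\re^{d+4}$. We convolve in each of these spaces, using polar coordinates for the extra variables. Writing $U(\tau)=F_1(|y|^2+\tau)$ and $V(\tau)=F_2(|x-y|^2+\tau)$, this gives
\[ F'(|x|^2)=-\int_{\re^d}\int_0^\infty U'V'\,d\tau\,dy,\qquad
F''(|x|^2)=\int_{\re^d}\int_0^\infty \tau\,U''V''\,d\tau\,dy, \]
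while $F(|x|^2)=\int U(0)V(0)\,dy$. For real $\gamma$, integration by parts in $\tau$ yields
\[ (F''+2\gamma F'+\gamma^2F)(|x|^2)=\int_{\re^d}\int_0^\infty\tau\bigl[U''V''+2\gamma(U'V')'+\gamma^2(UV)''\bigr]d\tau\,dy. \]
With $e_0,e_1$ the standard basis of $\re^2$, the term in square brackets is the quadratic form of
\[ \begin{pmatrix}U&U'\\U'&U''\end{pmatrix}\otimes\begin{pmatrix}V&V'\\V'&V''\end{pmatrix} \]
at the vector $e_1\otimes e_1+\gamma(e_1\otimes e_0+e_0\otimes e_1)$. Both factors are positive semidefinite by log-convexity. Hence $F''+2\gamma F'+\gamma^2F\geq0$ for all $\gamma$, which means that $(F')^2\leq FF''$.
\end{proof}

\section{Entropy Power Inequality with exponent $\alpha$} \label{sec:epi}

The idea of the next proof is that, at a fixed level $r$, the deficit is a V-shaped function of each $|X_i|$, with its minimum at $\sqrt r$. Condition (\ref{eq:H}) lets us replace $X_i$ by a scale mixture of $Z$ whose modulus is always closer to $\sqrt r$. We use a different mixture for each $r$.

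\begin{proposition} \label{prop:linear}
Let $n\geq2$, let $X_1,\ldots,X_n\in\cH$ be independent, and let $\lambda_i>0$ sum to one. Then $X_I\preceq\sum_i\lambda_i^{1/\alpha}X_i$.
\end{proposition}

\begin{proof}
Fix $r$ and put $a_i=\lambda_i^{1/\alpha}$. Since $\alpha<2$, we have $a_i^2<\lambda_i$. We need to show that $\ep\Delta(X_1,\ldots,X_n)\geq0$, where
\[ \Delta(x_1,\ldots,x_n)=k_r\Bigl(\sum_ia_ix_i\Bigr)-\sum_i\lambda_ik_r(x_i). \]
Let $Y_2,\ldots,Y_n$ be independent with liftable laws. Apply Lemma \ref{lem:lift} to $\sum_{i\geq2}a_iY_i$. Up to an additive constant, $\ep\Delta(x,Y_2,\ldots,Y_n)$ then equals $\delta(|x|^2)$, where
\[ \delta(t)=\psi(a_1^2t)-\lambda_1\min(t,r). \]
For $t\leq r$ we can write $\delta(t)=[\psi(a_1^2t)-a_1^2t]-(\lambda_1-a_1^2)t$. Hence
\begin{equation} \label{eq:V}
\mbox{$\delta$ is strictly decreasing on $[0,r]$ and nondecreasing on $[r,\infty)$.}
\end{equation}

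Now take $X_1=\varrho(\omega,|Z|)Z$. The function $z\mapsto z\varrho(\omega,z)$ increases from $0$ to $\infty$, so we can define positive finite quantities
\[ z_r(\omega)=\sup\{z:z\varrho(\omega,z)\leq\sqrt r\},\qquad c_r(\omega)=\sqrt r/z_r(\omega). \]
The left limit of $\varrho(\omega,\cdot)$ at $z_r$ is at most $c_r$, and the right limit is at least $c_r$. Put $X_1^*=c_r(\omega)Z$. Since $\varrho(\omega,\cdot)$ is nondecreasing,
\begin{equation} \label{eq:sandwich}
|X_1|\leq|X_1^*|\leq\sqrt r\ \mbox{ if }|Z|<z_r,\qquad
\sqrt r\leq|X_1^*|\leq|X_1|\ \mbox{ if }|Z|>z_r.
\end{equation}
By (\ref{eq:V}), $\delta(|X_1|^2)\geq\delta(|X_1^*|^2)$ almost surely. So replacing $X_1$ by $X_1^*$ does not increase $\ep\Delta$.

The new vector is a scale mixture of $Z$, and so has a liftable law. We may therefore repeat the argument for each coordinate in turn. This leaves independent scale mixtures $X_i^*\sim V_i^{1/\alpha}Z$. Given the $V_i$, stability shows that $\sum_ia_iX_i^*$ has the law of $Z_s$ with $s=\sum_i\lambda_iV_i$. With $\Psi(s)=\ep k_r(Z_s)$, Lemma \ref{lem:concave} gives
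\begin{equation} \label{eq:jensen}
\ep\Delta(X_1,\ldots,X_n)\geq\ep\Bigl[\Psi\Bigl(\sum_i\lambda_iV_i\Bigr)-\sum_i\lambda_i\Psi(V_i)\Bigr]\geq0,
\end{equation}
as required.
\end{proof}

We can now prove our main result.

\begin{theorem}[Stable Entropy Power Inequality] \label{thm:epi}
Let $n\geq2$ and let $X_1,\ldots,X_n\in\cH$ be independent. Then
\begin{equation} \label{eq:epi}
N_\alpha(X_1+\ldots+X_n)\geq N_\alpha(X_1)+\ldots+N_\alpha(X_n),
\end{equation}
with equality if and only if $X_i\sim Z_{s_i}$ for some $s_1,\ldots,s_n>0$. Further, if $\lambda_i>0$ sum to one and $W=\sum_i\lambda_i^{1/\alpha}X_i$, then
\begin{equation} \label{eq:lieb}
H(W)-\sum_i\lambda_iH(X_i)\geq\sum_i\lambda_iD(X_i\|W).
\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:closed}, $W\in\cS$. So (\ref{eq:lieb}) follows from Proposition \ref{prop:linear} and Lemma \ref{lem:transfer}.

To deduce (\ref{eq:epi}) we rescale, as in \cite{lieb}. Put $N=\sum_jN_\alpha(X_j)$, $\lambda_i=N_\alpha(X_i)/N$ and $X_i'=\lambda_i^{-1/\alpha}X_i\in\cH$. Each $X_i'$ has entropy $(d/\alpha)\log N$. Applying (\ref{eq:lieb}) to the $X_i'$, we see that $S=X_1+\ldots+X_n$ satisfies
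\begin{equation} \label{eq:deficit}
H(S)-\frac d\alpha\log N\geq\sum_i\lambda_iD(X_i'\|S)\geq0 .
\end{equation}

Stable laws give equality, because $N_\alpha(Z_s)=sN_\alpha(Z)$. Conversely, equality in (\ref{eq:epi}) forces $X_i'\sim S$ for every $i$, by (\ref{eq:deficit}). Then $\ep\Delta(X_1',\ldots,X_n')=0$ for every $r$, so the first replacement in the proof of Proposition \ref{prop:linear} loses nothing. By the strictness in (\ref{eq:V}), the representation of $X_1'$ satisfies $\varrho(\omega,|Z|)=c_r(\omega)$ almost surely on $\{|Z|<z_r(\omega)\}$.

Let $r\to\infty$ through the integers, so that $z_r\to\infty$. It follows that $\varrho(\omega,|Z|)$ is almost surely a function of $\omega$ alone. Thus $S\sim X_1'\sim V^{1/\alpha}Z$, with $V$ independent of $Z$. Evaluating characteristic functions in $S=\sum_i\lambda_i^{1/\alpha}X_i'$ at a unit vector, and using Jensen's inequality,
\[ \ep e^{-V}=\prod_i\ep e^{-\lambda_iV}\leq\prod_i(\ep e^{-V})^{\lambda_i}=\ep e^{-V}. \]
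The inequality is strict unless $V$ is constant. Hence each $X_i$ is stable.
\end{proof}

The same argument shows that, in the star order, the inequality changes direction exactly at the stable law.

\begin{proposition} \label{prop:reverse}
Let $X\in\cS$, and suppose that the ratio of the quantiles of $|X|$ to those of $|Z|$ is nonincreasing and not constant. Then IID copies of $X$ satisfy $N_\alpha(X_1+\ldots+X_n)<nN_\alpha(X)$ for every $n\geq2$.
\end{proposition}

\begin{proof}
We have $X\sim\varrho(|Z|)Z$, where $\varrho$ is nonincreasing and $z\varrho(z)$ increases continuously from $0$ to $\infty$. Follow the proof of Proposition \ref{prop:linear} with $\lambda_i=1/n$. The roles of $X_1$ and $X_1^*$ in (\ref{eq:sandwich}) are exchanged, so no replacement decreases $\ep\Delta$. All the $V_i$ equal the constant $c_r^\alpha$, so the middle expression in (\ref{eq:jensen}) is zero. Hence $T_n\preceq X$, and Lemma \ref{lem:transfer} gives $H(X)\geq H(T_n)+D(T_n\|X)$.

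If $H(X)=H(T_n)$, then $T_n\sim X$. As in the proof of Theorem \ref{thm:epi}, this would make $\varrho$ constant.
\end{proof}

For $\alpha=1$ and $n=2$ the conclusion reads $H(X_1+X_2)<H(2X)$. The non-strict form was proved for log-concave densities by Cover and Zhang \cite{cz}.

\begin{remark}
Inequality (\ref{eq:epi}) also holds on $\cH$ for the R\'enyi entropy of any order $1<p<\infty$, when the densities $f_i$ of the $X_i$ lie in $L^p$. Indeed, the density $f$ of $W$ lies in $L^p$, and $-f^{p-1}$ is concave and increasing in $|x|^2$. So, as in \cite{ent}, Lemma \ref{lem:transfer} and H\"older's inequality give
\[ \|f\|_p^p\leq\sum_i\lambda_i\int f_if^{p-1}\leq\|f\|_p^{p-1}\sum_i\lambda_i\|f_i\|_p . \]
We then rescale as before.
\end{remark}

\section{Monotonicity of entropy} \label{sec:mono}

Write the characteristic function of a rotationally invariant $X$ as $m(|\theta|^\alpha)$. Our second class is motivated by the MMSE score $\rho^M_{X,t}$ of \cite[Definition 3.1]{johnson}. Suppose for a moment that $d=1$, $\alpha>1$ and $\ep|X|<\infty$, and let $h_t$ be the density of $(1-t)^{1/\alpha}X+t^{1/\alpha}Z_s$. The standardized score, weighted by $h_t$, is $h_t(x)(\rho^M_{X,t}(x)+x/s)$. Its Fourier transform is
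\[ -i\alpha\,{\rm sgn}(\theta)|\theta|^{\alpha-1}\,\frac{1-t}{s}\,e^{-st|\theta|^\alpha}\,(m'+sm)\bigl((1-t)|\theta|^\alpha\bigr). \]
So this score corresponds to the operator $m\mapsto m'+sm$, which annihilates the law of $Z_s$. We ask that applying the operator twice should give a positive measure.

\begin{definition} \label{def:M}
A rotationally invariant $X$ is a \emph{second order mixture} if $m\in C^2[0,\infty)$ and, for every real $s$, the function
\begin{equation} \label{eq:M}
\theta\mapsto(m''+2sm'+s^2m)(|\theta|^\alpha)
\end{equation}
is positive definite on $\re^{d+4}$. We write $X\in\cM$ if $X\in\cS$ and $X$ is a weak limit of second order mixtures.
\end{definition}

\begin{example} \label{ex:M} The following laws belong to $\cM$.
\begin{enumerate}
\item Scale mixtures $V^{1/\alpha}Z$ of finite entropy, and hence the Linnik and Student laws of Example \ref{ex:H}. If $V$ is bounded, then (\ref{eq:M}) equals $\ep[(V-s)^2\exp(-V|\theta|^\alpha)]$, which is positive definite in every dimension. In general we truncate $V$.

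\item The law with $m(u)=\frac12(e^{-u}+e^{-2u})+\epsilon\eta(u)$, where $\eta\neq0$ is any real smooth function with compact support in $(0,\infty)$, and $\epsilon>0$ is small enough. This is not a scale mixture, since $m$ is not analytic.

To check membership, first take $\epsilon=0$. By the asymptotics of stable densities \cite{bg}, (\ref{eq:M}) is then the transform of a function bounded below by $c(1+s^2)(1+|x|)^{-d-4-\alpha}$. Similarly, if $F(|x|^2)$ is the density in $\re^d$, then $F(t)$ is asymptotic to a multiple of $t^{-(d+\alpha)/2}$. This relation can be differentiated, because $F$ is completely monotone. So the positive functions $F$ and $FF''-(F')^2$ are bounded below by multiples of powers of $1+t$. Since $\eta(|\theta|^\alpha)$, $\eta'(|\theta|^\alpha)$ and $\eta''(|\theta|^\alpha)$ are Schwartz functions, all these bounds persist for small $\epsilon$.
\end{enumerate}
\end{example}

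For independent $X_1,\ldots,X_n$ and $t\in[0,\infty)^n$, we write $S_t=\sum_it_i^{1/\alpha}X_i$.

\begin{proposition} \label{prop:concave}
If $X_1,\ldots,X_n\in\cM$ are independent, then $\ep k_r(S_t)$ is concave in $t\in[0,\infty)^n$ for every $r$.
\end{proposition}

\begin{proof}
Since $k_r$ is bounded and continuous, we may assume that the $X_i$ are second order mixtures, and work on $(0,\infty)^n$. By Bochner's theorem, $m_i$, $m_i'$ and $m_i''$, evaluated at $|\theta|^\alpha$, are the transforms of finite signed measures $\mu_{i,0}$, $\mu_{i,1}$ and $\mu_{i,2}$ on $\re^{d+4}$. These satisfy $\mu_{i,2}+2s\mu_{i,1}+s^2\mu_{i,0}\geq0$ for all $s$. Put $\sigma_i=\sum_j|\mu_{i,j}|$. Then the matrix
\[ M_i=\left(\frac{d\mu_{i,j+l}}{d\sigma_i}\right)_{j,l\in\{0,1\}} \]
is positive semidefinite $\sigma_i$-almost everywhere.

Fix $t$ and a direction $v\in\re^n$. Let $\xi=\sum_iv_i\,e_0\otimes\cdots\otimes e_1\otimes\cdots\otimes e_0$, with $e_1$ in the $i$th place. Consider the positive measure with density
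\[ \xi^T\bigl(M_1(x_1)\otimes\cdots\otimes M_n(x_n)\bigr)\xi \]
with respect to $\sigma_1\otimes\cdots\otimes\sigma_n$. Its image under $(x_i)\mapsto\sum_it_i^{1/\alpha}x_i$ has transform $P(|\theta|^\alpha)$, where
\[ P(u)=\Bigl(\sum_iv_i\frac{\partial}{\partial u_i}\Bigr)^2\prod_im_i(u_i)\,\bigg|_{u_i=t_iu}. \]
This image is rotationally invariant. Its projection $\mu$ on $\re^d$ is therefore liftable, and also has transform $P(|\theta|^\alpha)$.

Put $b=r-k_r$, which has compact support, and add an independent $Z_\epsilon$ with $\epsilon>0$. Then
\[ \ep b(S_t+Z_\epsilon)=(2\pi)^{-d}\int_{\re^d}\widehat b(\theta)\,e^{-\epsilon|\theta|^\alpha}\prod_im_i(t_i|\theta|^\alpha)\,d\theta . \]
The functions $\widehat b$, $m_i$, $m_i'$ and $m_i''$ are bounded, so we may differentiate under the integral. The second derivative in the direction $v$ is
\[ (2\pi)^{-d}\int_{\re^d}\widehat b(\theta)\,e^{-\epsilon|\theta|^\alpha}|\theta|^{2\alpha}P(|\theta|^\alpha)\,d\theta
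=\frac{d^2}{d\epsilon^2}\,\ep\int b(Z_\epsilon+y)\,\mu(dy). \]
By Lemma \ref{lem:lift}, $\int b(x+y)\mu(dy)$ is a bounded continuous convex function of $|x|^2$. By Lemma \ref{lem:concave}, the right-hand side is nonnegative. Hence $\ep k_r(S_t+Z_\epsilon)$ is concave in $t$, and we let $\epsilon\to0$.
\end{proof}

\begin{theorem}[Monotonicity of entropy] \label{thm:mono} \mbox{}
\begin{enumerate}
\item If $n \geq 2$ and $X_1,\ldots,X_n\in\cM$ are independent, then $N_\alpha(S_t)$ is concave on $[0,\infty)^n$, where $N_\alpha(0)=0$. In particular, (\ref{eq:epi}) holds, and
\begin{equation} \label{eq:abbn}
N_\alpha\Bigl(\sum_{i=1}^nX_i\Bigr)\geq\frac1{n-1}\sum_{j=1}^nN_\alpha\Bigl(\sum_{i\neq j}X_i\Bigr).
\end{equation}
\item If $X\in\cM$, then $H(T_{n+1})-H(T_n)\geq D(T_n\|T_{n+1})\geq0$ for every $n\geq1$.
\item If in addition $X$ is in the domain of normal attraction of $Z_s$, and is not itself stable, then $H(T_n)$ is strictly increasing.
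\end{enumerate}
\end{theorem}

\begin{proof}
Let $t=\sum_j\lambda_jt^{(j)}$ be a convex combination of nonzero vectors. Propositions \ref{prop:closed} and \ref{prop:concave} allow us to apply (\ref{eq:transfer}), which gives
\begin{equation} \label{eq:conc}
H(S_t)\geq\sum_j\lambda_j\bigl(H(S_{t^{(j)}})+D(S_{t^{(j)}}\|S_t)\bigr).
\end{equation}
So the set $\{t:N_\alpha(S_t)\geq1\}$ is convex. As $N_\alpha(S_t)$ is homogeneous of degree one, and positive for $t\neq0$, it is superadditive and concave. The $n$ vectors with a single entry $0$ and all other entries $1$ sum to $(n-1)(1,\ldots,1)$, which gives (\ref{eq:abbn}).

For the second part, use (\ref{eq:conc}) with $n+1$ IID summands and $\lambda_j=1/(n+1)$. Take $t^{(j)}$ to have $j$th entry $0$ and all other entries $1/n$.

For the third part, suppose that $H(T_{n+1})=H(T_n)$. Then $T_n\sim T_{n+1}$, so $|m(u)|=|m(\kappa u)|^{1/\kappa}$ with $\kappa=n/(n+1)$. Normal attraction means that $m(u/j)^j\to e^{-su}$ locally uniformly, and so $m(u)=1-su+o(u)$ as $u\to0$. Iterating, $|m(u)|=|m(\kappa^ju)|^{\kappa^{-j}}\to e^{-su}$. By continuity $m(u)=e^{-su}$, so $X$ is stable.
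\end{proof}

For example, if $X$ has a Student law with $\alpha\in(1,2)$ degrees of freedom, or a Linnik law of any index $\alpha\in(0,2)$, then entropy increases strictly at every step, in every dimension.

\section{Maximum entropy properties} \label{sec:maxent}

\subsection{Domains of normal attraction}

The counterexample in \cite[Lemma 6.1]{johnson} is obtained by adding lighter-tailed noise to $Z_s$. No such example exists in our classes.

\begin{theorem} \label{thm:maxent}
Let $X\in\cH\cup\cM$. Then $H(T_m)\leq H(T_n)$ whenever $m$ divides $n$. If $X$ is also in the domain of normal attraction of $Z_s$, then
\begin{equation} \label{eq:maxent}
D(T_n\|Z_s)\leq H(Z_s)-H(T_n)\quad\mbox{for all $n\geq1$},
\end{equation}
and $H(T_n)\to H(Z_s)$. In particular $H(X)\leq H(Z_s)$, with equality only if $X\sim Z_s$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:linear} or \ref{prop:concave} gives $X\preceq T_k$ for every $k$. Now $m^{1/\alpha}T_{km}$ is a sum of $m$ independent copies of $T_k$. Replacing these one at a time by copies of $X$, Lemma \ref{lem:lift} shows that $T_m\preceq T_{km}$. The first claim follows from Lemma \ref{lem:transfer}. Under normal attraction, letting $k\to\infty$ gives $T_m\preceq Z_s$, and the same lemma gives (\ref{eq:maxent}).

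It remains to show that $\liminf H(T_n)\geq H(Z_s)$. Write $f$ and $f_n$ for the densities of $X$ and $T_n$. Each $f_n$ is radially decreasing, so weak convergence implies that $f_n(x)\to g_s(x)$ for $x\neq0$. Fix $K>\log g_s(0)$ and put $b_n=(\log f_n-K)_+$. Then
\[ K+H(T_n)=\int f_n(K-\log f_n)_+-\int f_nb_n . \]
By Fatou's lemma, the first integral has lower limit at least $K+H(Z_s)$.

The function $b_n$ is convex and nonincreasing in $|x|^2$, and $B_n=\{b_n>0\}$ is a centred ball, possibly empty, whose radius tends to zero. Since $X\preceq T_n$, Lemma \ref{lem:transfer} gives
\begin{eqnarray*}
\int f_nb_n\ \leq\ \int fb_n&=&\int_{B_n}f\log\frac{f_n}f+\int_{B_n}f(\log f-K)\\
&\leq&\pr(T_n\in B_n)+\int_{B_n}f\,|\log f-K| .
\end{eqnarray*}
The first term tends to zero by weak convergence, and the second because $X$ has finite entropy.
\end{proof}

As in the Gaussian case, the EPI and the maximum entropy property combine to give a saddle point for the mutual information $I$ of an additive noise channel.

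\begin{corollary} \label{cor:channel}
Let $X,Y\in\cH$ be in the domains of normal attraction of $Z_s$ and $Z_\sigma$ respectively. With input and noise independent,
\[ I(X;X+Z_\sigma)\leq\frac d\alpha\log\Bigl(1+\frac s\sigma\Bigr)\leq I(Z_s;Z_s+Y). \]
\end{corollary}

\begin{proof}
Since $X\preceq Z_s$, Lemma \ref{lem:lift} gives $X+Z_\sigma\preceq Z_{s+\sigma}$. So $H(X+Z_\sigma)\leq H(Z_{s+\sigma})$, which is the first inequality. By Theorems \ref{thm:epi} and \ref{thm:maxent},
\[ \frac{N_\alpha(Z_s+Y)}{N_\alpha(Y)}\geq1+\frac{N_\alpha(Z_s)}{N_\alpha(Y)}\geq1+\frac s\sigma , \]
which is the second.
\end{proof}

\subsection{Relatively log-concave densities}

By analogy with his result for the Poisson law \cite{johnsonP}, Johnson \cite[Section 6]{johnson} suggested that $g_s$ might maximise entropy among densities $f$ on the line for which $f/g_s$ is log-concave. Some centring is needed, because the entropy of $Z_s$ conditioned to exceed $L$ tends to infinity with $L$. Mean zero is enough. For a Gaussian relative of the tail comparison below, see Szarek and Werner \cite{sw}.

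\begin{proposition} \label{prop:logconcave}
Let $d=1$. Suppose that $X$ is integrable with mean zero, and has density $f=wg_s$ with $w$ log-concave. Then $\pr(|X|>r)\leq\pr(|Z_s|>r)$ for all $r>0$. Hence $H(X)\leq H(Z_s)$, with equality only if $f=g_s$.
\end{proposition}

\begin{proof}
Since the mean is zero, $w(0)>0$. Suppose first that $w(r)$ and $w(-r)$ are both at most $w(0)$. Then $w(x)+w(-x)$ is at least $w(r)+w(-r)$ for $|x|\leq r$, and at most this value for $|x|>r$. So the $g_s$-average of $w$ over $\{|x|>r\}$ is at most its overall average, which is $1$. This is the tail bound.

Otherwise we may assume that $w(r)>w(0)$. Then $w(x)>w(0)\geq w(-x)$ for $0<x\leq r$. Hence $\int_{|x|\leq r}xf>0$, and so $\int_{|x|>r}xf<0$. In particular $w(-r)>0$. Let $a+bx$ be the line which agrees with $\log w$ at $\pm r$, and note that $b>0$.

If $a\geq0$, then $w(x)+w(-x)\geq2e^a\cosh(bx)\geq2$ for $|x|\leq r$, which gives the tail bound. If $a<0$, we use $w-1\leq w\log w\leq w(a+bx)$ for $|x|>r$, to obtain
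\[ \int_{|x|>r}(f-g_s)\leq\int_{|x|>r}(a+bx)f\leq0 . \]

Finally, $-\log g_s$ increases with $|x|$, so $H(X)\leq-\ep\log g_s(X)\leq H(Z_s)$. The first inequality is the Gibbs inequality, which is strict unless $f=g_s$.
\end{proof}

\section{Open problems} \label{sec:open}

Our arguments leave the following questions unanswered.
\begin{enumerate}
\item Is $H(T_{n+1})\geq H(T_n)$ for every $n$ and every $X\in\cH$? Property (\ref{eq:V}) has no evident counterpart for sums which leave out one term.

\item Does Theorem \ref{thm:epi} hold for all radially decreasing densities of finite entropy which satisfy (\ref{eq:H})? Our passage from truncated second moments to entropy relies on log-convexity in $|x|^2$.

\item Does (\ref{eq:goal}) hold for symmetric $\alpha$-stable vectors $X$ and $Y$ with different spectral measures? The case $\alpha=2$ is Minkowski's determinant inequality.

\item Is there an analogue of $\cH$ for skewed stable laws? Our proofs use rotational invariance throughout.
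\end{enumerate}

\end{document}
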